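\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathbf Q}
\newcommand{\X}{\mathbf X}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\VV}{\mathcal V}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{The spectral gap of unreliable Jackson networks\\ without product form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does an unreliable Jackson network have a spectral gap when its routing is not reversible and its stationary distribution is unknown? For bounded non-decreasing service rates, and breakdowns independent of the queue lengths, we show that ergodicity alone suffices, whatever the routing and re-routing. The gap is comparable to the inverse of the sum of the stationary variances of the queue lengths, and each queue length is strongly light-tailed. For constant service rates the gap and the best rate of convergence in total variation are both comparable to the squared idle probability of the busiest node, and to the squared distance of the arrival intensity from its critical value. The comparison constants depend only on the number of nodes and on upper and lower bounds for the intensities.
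\end{abstract}

\section{Introduction}
Consider an ergodic Markov process $\X=(X_t,t\ge0)$ with countable state space $\EE$, bounded generator $\Q=[q(x,y)]$, semigroup $(P_t)$ and stationary distribution $\pi$. With the scalar product and norm of $L^2(\pi)$, its spectral gap is
\[
Gap(\Q)=\inf\{-\langle f,\Q f\rangle_\pi:\ \|f\|=1,\ \pi(f)=0\}.
\]
Whether or not $\X$ is reversible,
\begin{equation}\label{form}
-\langle f,\Q f\rangle_\pi=\tfrac12\sum_{x\ne y}\pi(x)q(x,y)(f(y)-f(x))^2
\end{equation}
and
\begin{equation}\label{decay}
\|P_tf-\pi(f)\|\le e^{-Gap(\Q)t}\|f-\pi(f)\|.
\end{equation}

Lorek and Szekli \cite{LS} studied this quantity for Jackson networks whose nodes break down and are repaired, under the rule called RS-RD blocking. They proved that the gap is positive exactly when the marginals of $\pi$ are strongly light-tailed, that is, have hazard functions bounded away from zero. For reliable nodes they allow any routing, but for unreliable nodes they need it to be reversible. Reversibility provides the product formula for $\pi$ of Sauer and Daduna \cite{SD}, through which the network is compared with independent birth and death processes. This excludes even two unreliable nodes in series. We ask whether the gap and the strong light-tailness survive when the product formula is lost, and what then determines the size of the gap.

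The other lower bounds for the gap of a network that we know of also use a product formula. See \cite{IM,MX} for classical open networks, \cite{HS} for closed ones and \cite{DS} for unreliable ones. Lyapunov functions need no such formula. They give geometric ergodicity and estimates of the essential spectral radius; see \cite{IT} for classical networks and \cite{BL} for diffusion models of Markov-modulated networks. Without reversibility, however, geometric ergodicity does not imply a gap in $L^2(\pi)$, see \cite{KM}. A positive gap requires that the stationary flow out of \emph{every} set $A$ with $\pi(A)\le1/2$ be at least a fixed multiple of $\pi(A)$. Upper bounds on the tails of $\pi$ do not give this.

We answer the question for bounded non-decreasing service rates, which include single-server and multi-server nodes. Every such ergodic network has a gap, of order $\sigma^{-2}$, where $\sigma^2$ is the sum of the stationary variances of the queue lengths. For constant service rates this is also the order of $(\lambda_c-\lambda)^2$, where $\lambda$ is the arrival intensity and $\lambda_c$ the stability threshold. Neither $\pi$ nor $\lambda_c$ has to be known for the proof.

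The method comes from geometry. E.~Milman \cite{Mi} showed that under non-negative curvature concentration implies isoperimetry, and we follow the entropy argument by which Ledoux \cite{Le} reproved results of this kind. M\"unch \cite{Mu} obtained such an implication for finite reversible chains with non-negative curvature in the sense of Ollivier \cite{Ol}. In a network the counterpart of curvature is the standard fact that one additional customer never produces two. Our processes are not reversible, and this fact only compares states with the same set of broken nodes. So we prove the required gradient estimates directly, and we derive concentration from ergodicity.

Section 2 describes the networks. Section 3 states the result on the existence and order of the gap, and Section 4 gives bounds in terms of idle probabilities and the arrival intensity. The two theorems are proved in Sections 5 and 6. Section 7 contains examples.

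\section{Description of the network process}
Let $M=\{1,\dots,m\}$ be the set of nodes and $M_0=M\cup\{0\}$, where $0$ stands for the outside. A state is $x=(D,n)\in\EE=\mathcal P(M)\times\Z_+^m$, with $D$ the set of broken nodes and $n$ the vector of queue lengths. We write $|\cdot|$ for the $\ell^1$ norm and $e_j$ for the unit vectors, and put $e_0=0$ and $x+e_j=(D,n+e_j)$.

The set of broken nodes is an irreducible Markov process $(Y_t)$ on $\mathcal P(M)$, with generator $\Q_0=[q_0(D,D')]$ and stationary distribution $\pi_0$. For each $D$ a stochastic matrix $R^D=(r^D_{ij})_{i,j\in M_0}$ is given. We require only that $R=R^\emptyset=(r_{ij})$ be irreducible. Node $i$ serves with intensity $\mu_i(n_i)$, and throughout the paper
\begin{equation}\label{mono}
0=\mu_i(0)<\mu_i(1)\le\mu_i(2)\le\cdots,\qquad \sup_k\mu_i(k)<\infty,\qquad i\in M.
\end{equation}
The rates are \emph{constant} if $\mu_i(k)=\mu_i$ for all $k\ge1$. We put $\mu_0(\cdot)\equiv\lambda>0$.

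\begin{defn}
The unreliable Jackson network is the process $X_t=(Y_t,N_t)$ with generator $\Q=\Q_0+\Q_1$, where $\Q_0$ acts on $D$ and
\[
\Q_1f(D,n)=\sum_{i,j\in M_0,\ i\ne j}\mu_i(n_i)r^D_{ij}\,[f(D,n-e_i+e_j)-f(D,n)].
\]
\end{defn}

RS-RD blocking is the case $r^D_{ij}=r_{ij}\one\{i,j\notin D\}$ for $i\ne j$. Stalling, skipping and the breakdown and repair intensities of \cite{LS} are also covered.

Fix $K\ge1$ such that $\lambda$, all $\mu_i(k)$ and all $q_0(D,D')$ are at most $K$, and such that the non-zero numbers among
\[
q_0(D,D')\quad(D\ne D'),\qquad \mu_i(1)r_{ij}\quad(i,j\in M_0,\ i\ne j)
\]
are at least $1/K$. Every network has such a $K$. \emph{The letters $c,C,C_1,C_2$ denote positive constants depending only on $m$ and $K$.} The first two may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In particular the constants do not deteriorate as a network approaches instability.

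\subsection{Copies of the network and the extra customer}
For each pair $i\ne j$ in $M_0$ take a Poisson process of unit intensity on $(0,\infty)\times(0,K]$. These processes are independent of each other and of $Y$. At a point $(t,z)$ of the process $(i,j)$, replace $n$ by $n-e_i+e_j$ if $z\le\mu_i(n_i)r^{Y_t}_{ij}$. This constructs $\X$. By \emph{copies} we mean processes built from the same $Y$ and the same points, with different initial queue vectors.

\begin{lem}\label{copies}
(i) If two copies satisfy $N'_0=N_0+e_j$, then $N'_t=N_t+e_{J_t}$ for a process $J_t\in M_0$, the position of the \emph{extra customer}. It is absorbed at $0$, and it moves from $k\in M$ to $l\ne k$ with intensity
\[
[\mu_k(N_t(k)+1)-\mu_k(N_t(k))]\,r^{Y_t}_{kl}.
\]
For any two copies the coordinatewise order is preserved, and $|N_t-N'_t|$ is non-increasing.

(ii) Let $\Phi$ be the random map $N_0\mapsto N_1$. There is $\beta=\beta(m,K)>0$ such that for every initial $D$ and every $j\in M_0$,
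\[
P\big(Y_1=\emptyset,\ \Phi(n)=n+e_j\text{ for all }n\big)\ge\beta.
\]
For $j=0$ one may also require that there be no Poisson points up to time $1$.
\end{lem}
\begin{proof}
(i) By (\ref{mono}), a point $(k,l)$ acts differently on the two copies only if the extra customer is at $k$ and the upper copy alone moves. The difference then becomes $e_l$. For general initial vectors, join them by a shortest lattice path and start a copy at each vertex.

(ii) Choose a simple path from $0$ to $j$ in the graph of $R$, empty if $j=0$. With probability at least $c$, the following both occur. First, $Y=\emptyset$ throughout $[1/2,1]$. Second, the only points up to time $1$ are one for each edge of the path, in the order of the path, after time $1/2$ and with $z\le1/K$. These points carry one new customer to $j$, whatever $n$ is.
\end{proof}

Call two distinct states \emph{adjacent}, $x\sim y$, if they have the same $n$, or if they have the same $D$ and queue vectors at distance one.

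\begin{lem}\label{paths}
The process $\X$ is irreducible, and the following hold.

(i) If $\X$ is ergodic, then $\pi(x)\asymp\pi(y)$ for $x\sim y$.

(ii) If $u>0$ and $\Q u\le u$, then $u(x)\asymp u(y)$ for $x\sim y$.

(iii) If $w>0$ and $w(x)\asymp w(y)$ for $x\sim y$, then for $s\in\{1,2\}$ and every $f$,
\[
\sum_{x\sim y}w(x)|f(y)-f(x)|^s\asymp\sum_{x\ne y}w(x)q(x,y)|f(y)-f(x)|^s .
\]
\end{lem}
\begin{proof}
If $x\sim y$, one can go from $x$ to $y$ in at most $C$ transitions, each of intensity at least $1/K$. Indeed, bring $D$ to $\emptyset$, move one customer in or out along a simple path of $R$ if necessary, and then bring $D$ to its required value. For a single transition $x\to y$ we have
\[
\pi(x)q(x,y)\le\pi(y)|q(y,y)|,\qquad q(x,y)u(y)\le(1+|q(x,x)|)u(x).
\]
This proves (i) and (ii). Each transition lies on at most $C$ of the chosen paths. Conversely, each transition has intensity at most $K$ and consists of at most two steps between adjacent states. The triangle inequality gives (iii).
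\end{proof}

\subsection{Characteristics of the stationary distribution}
For an ergodic network let $\pi_i$ be the distribution of $n_i$ under $\pi$. Its hazard function is $h_{\pi_i}(k)=\pi_i(k)/\pi(n_i\ge k)$. As in \cite{LS}, $\pi_i$ is \emph{strongly light-tailed} if $\inf_kh_{\pi_i}(k)>0$. We put
\[
\sigma^2=\sum_{i\in M}\mathrm{Var}_\pi(n_i),\qquad p_i=\pi_i(0)=h_{\pi_i}(0),\qquad p=\min_{i\in M}p_i .
\]
The flow out of $A\subset\EE$ and Cheeger's constant are
\[
F(A)=\sum_{x\in A,\,y\notin A}\pi(x)q(x,y),\qquad \kappa=\inf_{0<\pi(A)<1}\frac{F(A)}{\pi(A)\pi(A^c)}.
\]
Stationarity gives $F(A)=F(A^c)$.

\section{Existence of the spectral gap and light tails}
\begin{thm}\label{main}
Let $\X$ be an ergodic unreliable Jackson network with service rates satisfying (\ref{mono}), and with arbitrary routing and re-routing. Then $\sigma<\infty$,
\[
\kappa\ge\frac c\sigma\qquad\text{and}\qquad\frac c{\sigma^2}\le Gap(\Q)\le\frac C{\sigma^2}.
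\]
Moreover, each $\pi_i$, $i\in M$, is strongly light-tailed.
\end{thm}

The proof is in Section \ref{proof1}. A first consequence concerns the dependence on $\lambda$, with all other parameters fixed.

\begin{cor}\label{critical}
Under (\ref{mono}) there is $\lambda_c\in(0,\infty)$ such that the network is ergodic if and only if $\lambda<\lambda_c$. For an ergodic network, $\lambda_c\le C$ and
\[
0<Gap(\Q)\le C(\lambda_c-\lambda).
\]
\end{cor}
\begin{proof}
Lowering $\lambda$ in the construction can only shorten the queues, so it preserves ergodicity. Let $\lambda_c$ be the supremum of the ergodic values. From a state with $n\ne0$, a customer leaves within unit time with a probability bounded below uniformly in the state and in $\lambda\le1$. The mean number of arrivals is at most $\lambda$, so Foster's criterion gives $\lambda_c>0$. For an ergodic value $\lambda'$ the stationary inflow is at least $\lambda'\pi_0(\emptyset)\sum_{j\in M}r_{0j}\ge c\lambda'$. It equals the outflow, which is at most $mK$. Thus $\lambda_c\le C$.

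The generator for $\lambda+\varepsilon$ is $\Q'=\Q+\varepsilon\mathbf A$, where
\[
\mathbf Af(x)=\sum_{j\in M}r^D_{0j}[f(x+e_j)-f(x)].
\]
By Lemma \ref{paths}(i), $\mathbf A$ has norm at most $C$ on $L^2(\pi)$. Since $\mathbf A\one=0$, its adjoint maps into the subspace of centred functions. On this subspace $\Q^*$ has an inverse of norm at most $1/Gap(\Q)$, by Theorem \ref{main} and the Lax--Milgram lemma.

For $0<\varepsilon\le c\,Gap(\Q)$ the equation $w=\one-\varepsilon(\Q^*)^{-1}\mathbf A^*w$ therefore has a solution in $L^2(\pi)$. It satisfies $\pi(w)=1$ and $(\Q')^*w=0$. So $\nu=w\pi$ is a non-zero finite signed measure, invariant for the semigroup $(P'_t)$ of $\Q'$. We have $|\nu|\le|\nu|P'_t$ with equal total masses, so $|\nu|$ is invariant too. Hence $\lambda+\varepsilon$ is an ergodic value. This proves the last bound and shows that $\lambda_c$ itself is not an ergodic value.
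\end{proof}

\subsection{Speed of convergence to stationarity}
Let $\alpha_0$ be the supremum of those $\alpha$ for which $\sup_te^{\alpha t}\|\delta_xP_t-\pi\|_{tv}<\infty$ for every $x$. Applying (\ref{decay}) to indicators gives
\[
|P_t(x,A)-\pi(A)|\le\pi(x)^{-1/2}e^{-Gap(\Q)t}.
\]
Thus $\alpha_0\ge Gap(\Q)\ge c/\sigma^2$ in Theorem \ref{main}. For a general non-reversible process $\alpha_0$ can be much larger than the gap. The next theorem excludes this for networks with constant service rates.

\section{Bounds on the spectral gap}
The variance $\sigma^2$ is usually unknown, whereas idle probabilities can often be estimated from conservation of flow. Let
\[
\theta_*=\sup\{\theta:\pi(e^{\theta|n|})<\infty\}
\]
be the decay rate of the tail of the total population.

\begin{thm}\label{bounds}
Let $\X$ be an ergodic unreliable Jackson network satisfying (\ref{mono}).

(i) We have $Gap(\Q)\ge c\,p^2$. In particular, if all hazard functions $h_{\pi_i}$ are at least $\epsilon$, then $Gap(\Q)\ge c\,\epsilon^2$.

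(ii) If the service rates are constant, then
\[
Gap(\Q)\asymp\alpha_0\asymp\sigma^{-2}\asymp\theta_*^2\asymp p^2\asymp(\lambda_c-\lambda)^2 .
\]
\end{thm}

The proof is in Section \ref{proof2}. For comparison, the hazard bound of \cite{LS}, which requires reversible routing when the nodes are unreliable, is of order $\epsilon^4$ for small $\epsilon$.

\begin{rem}
Monotonicity cannot be omitted from Theorem \ref{main}. The discrete Pareto distribution in \cite{LS} comes from an ergodic node with bounded decreasing rates and no gap. The upper bound $Gap(\Q)\le Cp^2$ does not extend to all rates satisfying (\ref{mono}). Take a single node without feedback, with $\lambda=1$, $\mu(k)=1/2$ for $1\le k\le s$ and $\mu(k)=2$ for $k>s$. As $s\to\infty$ we have $p\to0$, while $K$ and $\sigma$ stay bounded.
\end{rem}

\section{Proof of Theorem \ref{main}}\label{proof1}
We use the following form of Cheeger's inequality, which does not assume reversibility.

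\begin{thm}[Lawler and Sokal \cite{LaS}, Theorem 2.3]\label{cheeger}
For an ergodic Markov process on a countable space with $|\Q|=\sup_x|q(x,x)|<\infty$, we have $Gap(\Q)\ge\kappa^2/(8|\Q|)$.
\end{thm}

\subsection{Gradient estimates}
Put $\nabla_jf(x)=f(x+e_j)-f(x)$ and $|\nabla f|=\max_j|\nabla_jf|$, and let
\[
\Lip f=\sup_{x\sim y}|f(y)-f(x)|,\qquad \VV(f)=\sum_{x\sim y}\pi(x)|f(y)-f(x)|.
\]
Write $\osc$ for the maximum minus the minimum over $D$, with $n$ fixed. By Lemma \ref{paths}(i), $\VV(f)\asymp\pi(|\nabla f|)+\pi(\osc f)$. Since $f(x-e_i+e_j)-f(x)=(\nabla_jf-\nabla_if)(x-e_i)$,
\begin{equation}\label{Qone}
|\Q_1f(x)|\le C\sum_{i\in M_0:\ x-e_i\in\EE}|\nabla f|(x-e_i).
\end{equation}

Differences in $D$ will be controlled by differences in $n$ as follows. From any state, $Y_1=\emptyset$ with probability at least $\beta$. Hence $\osc(e^{t\Q_0}v)\le(1-\beta)^{\lfloor t\rfloor}\osc v$ for functions $v$ of $D$. By Duhamel's formula, any solution of $\frac d{dt}v_t=\Q_0v_t+\xi_t$ satisfies
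\begin{equation}\label{duhamel}
\osc v_t\le Ce^{-ct}\osc v_0+C\int_0^te^{-c(t-s)}\max_D|\xi_s(D)|\,ds .
\end{equation}

Since the intensities and jumps are bounded, Kolmogorov's equations apply to all functions of at most exponential growth.

\begin{lem}\label{grad}
If $\Lip f<\infty$, then $\Lip P_tf\le C\Lip f$ and $\VV(P_tf)\le C\VV(f)$ for all $t\ge0$. If $\Lip f\le1$, then for every $x$ and real $\theta$,
\begin{equation}\label{laplace}
E_x\exp\{\theta(f(X_t)-P_tf(x))\}\le\exp\{C\theta^2e^{C|\theta|}t\},\qquad \mathrm{Var}_xf(X_t)\le Ct.
\end{equation}
\end{lem}
\begin{proof}
Lemma \ref{copies}(i) gives $|\nabla P_tf|\le P_t|\nabla f|$. So neither the supremum nor the $\pi$-mean of $|\nabla P_tf|$ exceeds that of $|\nabla f|$.

Apply (\ref{duhamel}) to $v_t=P_tf(\cdot,n)$, with $\xi_s=\Q_1P_sf(\cdot,n)$. By (\ref{Qone}) and Lemma \ref{paths}(i), the function $n\mapsto\max_D|\xi_s(D)|$ has supremum at most $C\Lip f$ and $\pi$-mean at most $C\VV(f)$. The first two claims follow.

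Let $\varphi(s)=P_s(e^{\theta g_s})(x)$, where $g_s=P_{t-s}f$, and let $\psi(z)=e^z-1-z$. Then
\[
\varphi'(s)=E_x\Big[e^{\theta g_s(X_s)}\sum_{y\ne X_s}q(X_s,y)\,\psi\big(\theta(g_s(y)-g_s(X_s))\big)\Big]\le C\theta^2e^{C|\theta|}\varphi(s),
\]
because $\Lip g_s\le C$. Integration over $[0,t]$ gives the exponential bound. Letting $\theta\to0$ gives the variance bound.
\end{proof}

The next lemma shows that $P_t$ smooths at the diffusive rate. A total variation bound of this order for non-negatively curved chains is in \cite[Theorem 4]{MS}. We need a version that remains effective for rare events, and obtain it from an identity in the spirit of Bismut's formula. Let $I(z)=z\sqrt{\log(1/z)}$, with $I(0)=0$.

\begin{lem}\label{smooth}
(i) If $0\le g\le1$, $t\ge1$ and $y=x+e_j$, then
\[
|P_tg(y)-P_tg(x)|\le\frac C{\sqrt t}\,\big[I(P_tg(x))+I(P_tg(y))\big].
\]
(ii) If $L\ge1$, $e^{-L}\le g\le1$ and $\Q g\le g$, then $\Lip(\log P_tg)\le C\sqrt{L/t}$ for all $t>0$.
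\end{lem}
\begin{proof}
(i) Replacing $g$ by $P_{t-\lfloor t\rfloor}g$, we may assume that $t=k$ is an integer. By Lemma \ref{copies}(ii), the copies $X$ and $X'$ started at $x$ and $y$ can be generated at integer times as follows. Draw independent labels $\zeta_1,\dots,\zeta_k\in M_0\cup\{*\}$, each value in $M_0$ having probability $\beta$. If $\zeta_l=i\in M_0$, step $l$ sets $D=\emptyset$ and adds $e_i$ to both copies. If $\zeta_l=*$, the new $D$ and the map $\Phi$ are drawn from the remaining part of their joint law.

We have $N'_l=N_l+e_{J_l}$, and $\zeta_l$ is independent of the first $l-1$ steps. Therefore both
\[
S=\sum_{l=1}^k\one\{\zeta_l=J_{l-1}\}\qquad\text{and}\qquad S'=\sum_{l=1}^k\one\{\zeta_l=0\}
\]
are binomial with parameters $k,\beta$. If $\zeta_l=J_{l-1}$, then $X_l=(\emptyset,N'_{l-1})$. If $\zeta_l=0$, then $X'_l$ is this same state. Hence
\[
E[\one\{\zeta_l=J_{l-1}\}g(X_k)]=\beta E[P_{k-l}g(\emptyset,N'_{l-1})]=E[\one\{\zeta_l=0\}g(X'_k)].
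\]
Summing over $l$ and centring, we obtain
\begin{equation}\label{bismut}
\beta k\,[P_kg(y)-P_kg(x)]=E[(S-\beta k)g(X_k)]-E[(S'-\beta k)g(X'_k)].
\end{equation}

Let $Z\in[0,1]$ be a random variable with mean $z>0$. Jensen's inequality for the measure $Z\,dP/z$ and Hoeffding's lemma give, for all real $\theta$,
\[
\exp\{\theta E[(S-\beta k)Z]/z\}\le z^{-1}Ee^{\theta(S-\beta k)}\le z^{-1}e^{\theta^2k/8}.
\]
Optimizing in $\theta$ yields $|E[(S-\beta k)Z]|\le\sqrt{k/2}\,I(z)$. This also holds for $z=0$, and for $S'$. Now (i) follows from (\ref{bismut}).

(ii) Let $u_t=P_tg$. Then $e^{-L}\le u_t\le1$ and $\Q u_t=P_t\Q g\le u_t$. By Lemma \ref{paths}(ii), the values of $u_t$ at adjacent states are comparable. This gives $|\nabla\log u_t|\le C\sqrt{L/t}$ for $t\le1$, and together with (i) it gives the same bound for $t\ge1$. Consequently $|\Q_1u_t|\le C\sqrt{L/t}\,u_t$.

It remains to vary $D$. Fix $n$, and put $\bar u_t=\pi_0(u_t(\cdot,n))$ and $v_t=u_t(\cdot,n)/\bar u_t$. Then $v_t\asymp1$. Since $\pi_0\Q_0=0$,
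\[
\frac d{dt}v_t=\Q_0v_t+\xi_t,\qquad \xi_t=\frac{\Q_1u_t(\cdot,n)-v_t\,\pi_0(\Q_1u_t(\cdot,n))}{\bar u_t},
\]
and $|\xi_t|\le C\sqrt{L/t}$. By (\ref{duhamel}),
\[
\osc\log u_t\le C\osc v_t\le Ce^{-ct}+C\sqrt L\int_0^te^{-c(t-s)}s^{-1/2}ds\le C\sqrt{L/t}.\qedhere
\]
\end{proof}

\subsection{Concentration of the stationary distribution}
Ollivier \cite{Ol} derives exponential concentration from non-negative curvature and an attracting point. Here a ball carrying most of the mass of $\pi$ takes the place of that point.

\begin{lem}\label{tails}
Let $b\in\mathbb R^m$ and $V(D,n)=|n-b|$. If $\rho\ge1$ is an integer with $\pi(V>\rho)\le1/12$, then $\pi(V>s)\le Ce^{-cs/\rho}$ for all $s\ge0$. In particular $\sigma\le C\rho$.
\end{lem}
\begin{proof}
Put $\eta=1/12$. By Lemma \ref{smooth}(i) there is $T$ with $\rho\le T\le C\rho^2$ such that
\begin{equation}\label{close}
|P_T((D,n),A)-P_T((D,n'),A)|\le\eta\quad\text{for all $A$, if }|n-n'|\le3\rho .
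\end{equation}
Fix $s\ge\rho$ and $n$ with $|n-b|\le2s$. Let $X$ be stationary, let $X'$ be the copy with $N'_0=n$, and put $\Delta_t=|N_t-N'_t|$. We first show that $\Delta_t$ decreases at a speed of order $1/\rho$.

At time $lT$ start a third copy $X''$ on a shortest lattice path from $N_{lT}$ to $N'_{lT}$, at distance $\min(3\rho,\Delta_{lT})$ from $N_{lT}$. By (\ref{close}) and stationarity, $P(V(X''_{(l+1)T})>\rho)\le2\eta$. So the event
\[
G_l=\{V(X_0)\le\rho,\ V(X_{(l+1)T})\le\rho,\ V(X''_{(l+1)T})\le\rho\}
\]
has probability at least $1-4\eta$. The distance between $N''$ and $N'$ does not increase. Thus on $G_l\cap\{\Delta_{lT}\ge3\rho\}$,
\[
\Delta_{(l+1)T}\le2\rho+(\Delta_{lT}-3\rho)=\Delta_{lT}-\rho .
\]
The process $\Delta$ is non-increasing, and $\Delta_0\le3s$ on $\{V(X_0)\le\rho\}$. Summing over $l<k$ gives
\[
k\rho\,[P(\Delta_{kT}\ge3\rho)-4\eta]\le3s .
\]
Take $k=\lceil36s/\rho\rceil$ and $t=kT$. Then $t$ does not depend on $n$, and $s\le t\le C\rho s$. We obtain $P(\Delta_t\ge3\rho)\le5\eta$, and hence $P(V(X'_t)\le4\rho)\ge1-6\eta=1/2$.

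So $P_{(D,n)}(V(X_t)\le4\rho)\ge1/2$ for at least one $D$. For this $D$, the variance bound in (\ref{laplace}) gives $P_tV(D,n)\le4\rho+C\sqrt t$. Since $\Lip P_tV\le C$, it follows that $P_tV(x)\le C\sqrt{\rho s}$ for every $x$ with $V(x)\le2s$. This is at most $s/2$ once $s\ge C\rho$. For such $x$ and $s$, (\ref{laplace}) with $\theta=cs/t$ gives
\[
P_x(V(X_t)>s)\le e^{-cs^2/t}\le e^{-cs/\rho}.
\]
By stationarity, $\pi(V>s)\le\pi(V>2s)+e^{-cs/\rho}$ for $s\ge C\rho$. Applying this to $s,2s,4s,\dots$ and summing proves the tail bound, which is trivial for smaller $s$. Finally $\sigma^2\le\pi(V^2)\le C\rho^2$.
\end{proof}

Some finite $\rho$ satisfies the assumption with $b=0$, so $\sigma<\infty$. Let $\bar n$ be the mean of $n$ under $\pi$. By Markov's inequality the lemma applies with $b=\bar n$ and $\rho=\lceil12\sqrt m\,\sigma\rceil$. Also $\sigma\ge c$, as one sees by integrating $(n_1-\bar n_1)^2+(n_1+1-\bar n_1)^2\ge1/2$ and using Lemma \ref{paths}(i). Thus
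\begin{equation}\label{conc}
\sigma\ge c,\qquad\pi(|n-\bar n|>s)\le Ce^{-cs/\sigma}.
\end{equation}

\subsection{The bound on Cheeger's constant}
Let $0<a=\pi(A)\le1/2$ and $L=\log(1/a)$. Following Ledoux \cite{Le}, we compare the entropy of the indicator of $A$ with the entropy of its image under $P_t$. To make Lemma \ref{smooth}(ii) applicable we first regularize the indicator. Put
\[
\chi=a^8+(1-a^8)\one_A,\qquad u_0=\int_0^\infty e^{-s}P_s\chi\,ds,\qquad u_t=P_tu_0 .
\]
Then $a^8\le u_t\le1$, $a\le\pi(u_t)\le a+a^8$ and $\Q u_0=u_0-\chi\le u_0$. Lemma \ref{paths}(iii) gives $\VV(\chi)\le CF(A)$. By Lemmas \ref{grad} and \ref{smooth}(ii),
\begin{equation}\label{two}
\VV(u_t)\le CF(A),\qquad\Lip(\log u_t)\le C\sqrt{L/t}.
\end{equation}
Write $H(u)=\pi(u\log(1/u))$.

\emph{Upper bound on $H(u_t)$.} We have $H(\chi)\le8La^8\le aL/16$. The function $z\log(1/z)$ is $CL$-Lipschitz on $[a^8,1]$, and $\pi(|u_0-\chi|)=\pi(|\Q u_0|)\le C\VV(u_0)$. Hence $H(u_0)\le aL/16+CLF(A)$.

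Let $\phi(z)=z\log z$. Using $\pi(\Q\phi(u_t))=0$, then the convexity of $\phi$, and then (\ref{two}) with Lemma \ref{paths}(iii), we get
\begin{align*}
\frac d{dt}H(u_t)&=\sum_{x\ne y}\pi(x)q(x,y)\big[\phi(u_t(y))-\phi(u_t(x))-\phi'(u_t(x))(u_t(y)-u_t(x))\big]\\
&\le\sum_{x\ne y}\pi(x)q(x,y)\,(u_t(y)-u_t(x))(\log u_t(y)-\log u_t(x))\\
&\le C\sqrt{L/t}\,F(A).
\end{align*}
Therefore
\begin{equation}\label{upper}
H(u_t)\le aL/16+C(L+\sqrt{Lt})F(A).
\end{equation}

\emph{Lower bound on $H(u_t)$.} By (\ref{conc}) there is a set $B=\{|n-\bar n|\le C\sigma L\}$ with $\pi(B^c)\le a^8$. Any two of its states are joined by at most $C\sigma L$ steps between adjacent states. By (\ref{two}) we can choose $t\asymp\sigma^2L$ so that $\log u_t$ varies by at most $L/4$ on $B$. Moreover,
\[
\min_Bu_t\le\frac{a+a^8}{1-a^8}\le a^{3/4}.
\]
Hence $u_t\le a^{1/2}$ on $B$, and
\[
H(u_t)\ge\frac L2\,\pi(u_t\one_B)\ge\frac L2(a-a^8)\ge\frac{aL}4 .
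\]

Comparison with (\ref{upper}) gives $a\le C(1+\sigma)F(A)\le C\sigma F(A)$. Since $F(A)=F(A^c)$, this proves $\kappa\ge c/\sigma$. Theorem \ref{cheeger} now gives $Gap(\Q)\ge c/\sigma^2$. For the opposite bound, insert in (\ref{form}) the centred queue length with the largest variance.

Finally let $k\ge1$ and $A=\{n_i\ge k\}$. Then $F(A)\le K\pi_i(k)$ and $\pi(A^c)\ge p_i$, so $h_{\pi_i}(k)\ge\kappa p_i/K$. As $h_{\pi_i}(0)=p_i>0$, the distribution $\pi_i$ is strongly light-tailed. \qed

\section{Proof of Theorem \ref{bounds}}\label{proof2}
In a classical network with constant rates, the expected work destined for node $i$ is a linear function of $n$ whose drift changes only when $i$ is idle. We first construct a substitute for this function.

\begin{lem}\label{work}
In an ergodic network the expected total number of moves of an extra customer is at most $C$, from any initial state. For each $i\in M$ there is a function $W_i$ on $\EE$, non-decreasing in $n$, such that
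\[
\Lip W_i\le C,\qquad\Q W_i=\one\{n_i=0\}-p_i .
\]
If the service rates are constant, then $\nabla_jW_i\ge c$ whenever $j=i$ or the graph of $R$ has a path from $j$ to $i$ inside $M$.
\end{lem}
\begin{proof}
Suppose the extra customer starts at $k\in M$, and let $\tau$ be the time of its first move. This time is finite, because the upper copy eventually empties. Put
\[
\delta_t=[\mu_k(N_t(k)+1)-\mu_k(N_t(k))]\one\{t<\tau\},\qquad d=E\int_0^\infty\delta_t\,dt .
\]
By Lemma \ref{copies}(i), $P(J_\tau=l)=E\int_0^\infty\delta_tr^{Y_t}_{kl}\,dt$ for $l\ne k$. Summing over $l$ gives $d\ge1$.

Given the past at time $t$, with probability at least $\beta$ there are no Poisson points in $(t,t+1]$ and $Y_{t+1}=\emptyset$. On this event $\delta_{t+1}=\delta_t$. Hence $P(J_\tau=l)\ge\beta r_{kl}d$. The non-zero $r_{kl}$ with $l\ne k$ are at least $K^{-2}$, and there is at least one of them. So $1\le d\le C$, and $P(J_\tau=l)\ge c$ whenever $r_{kl}>0$.

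By the strong Markov property, the extra customer follows any prescribed simple path of $R$ from its position with probability at least $c$. In particular it leaves within $m$ moves with probability at least $c$, from any state. This proves the first claim.

Let $\Theta_i$ be the total time during which $J_t=i$ and $N_t(i)=0$. Each visit to $i$ contributes in expectation at most $d/\mu_i(1)$, with equality for constant rates. Thus $E\Theta_i\le C$ in general, and $E\Theta_i\ge c$ in the cases named in the last claim.

Put $g_t=\int_0^tP_s\one\{n_i=0\}\,ds$. For an extra customer added to $x$ at node $j$, the quantity $-\nabla_jg_t(x)$ increases to $E\Theta_i$ as $t\to\infty$. Furthermore,
\[
\frac d{dt}g_t=P_t\one\{n_i=0\}=\Q g_t+\one\{n_i=0\}.
\]
So (\ref{Qone}) and (\ref{duhamel}) give $\osc g_t\le C$, and hence $\Lip g_t\le C$. Let $W_i$ be a pointwise limit of $g_t(\emptyset,0)-g_t$ along a sequence $t\to\infty$. Then $\nabla_jW_i(x)=E\Theta_i$. The equation for $W_i$ follows from $P_t\one\{n_i=0\}\to p_i$.
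\end{proof}

\begin{proof}[Proof of (i)]
By Theorem \ref{main} it suffices to show that $p\sigma\le C$. If $p\sigma$ were large, copies would come close to each other before the noise could spread them over a distance $\sigma$. To make this precise we count rounds in which every node empties, as Blanchet and Chen \cite{BC} do for reflected Brownian motion.

Let $\ell\ge1$ be an integer, on which the constants below do not depend. Put $t=\sigma^2/\ell^2$ and divide $[0,t]$ into $\ell$ intervals of length $\tau=\sigma^2/\ell^3$. Let $X$ be stationary, and let $o$ be $\bar n$ rounded down. Consider the copies with $N'_0=o$ and $\hat N_0=N_0\vee o$. Then $E|N_0-o|\le C\sigma$. By Lemma \ref{copies}(i), $E|\hat N_s-\bar n|\le C\sigma$ for all $s$.

Dynkin's formula gives
\[
W_i(\hat X_{s+\tau})-W_i(\hat X_s)=\int_s^{s+\tau}\one\{\hat N_v(i)=0\}\,dv-p_i\tau+Z,
\]
where $Z$ is a martingale increment with $EZ^2\le C\tau$. Both $Z$ and the left side have mean absolute value at most $C\sigma$. So node $i$ of $\hat N$ stays busy throughout a given interval with probability at most $C\sigma/(p\tau)$. Let $G$ be the event that every node of $\hat N$ is empty at some time in each of the $\ell$ intervals. Then
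\begin{equation}\label{bad}
P(G^c)\le C\ell^4/(p\sigma).
\end{equation}

Start a copy at each vertex of a shortest lattice path from $N_0$ to $o$. Consecutive copies define $|N_0-o|$ extra customers, and $|N_t-N'_t|$ is at most the number of those still present at time $t$. All these copies stay below $\hat N$. On $G$, an extra customer present at time $t$ has therefore moved in each of the $\ell$ intervals. By Lemma \ref{work},
\[
E[|N_t-N'_t|\one_G]\le C\sigma/\ell .
\]

Let $b=EN'_t$. By Lemma \ref{grad}, the coordinates of $N'_t$ have conditional variances at most $Ct$ given $Y_0$, and their conditional means vary by at most $C$. So $E|N'_t-b|\le C(1+\sigma/\ell)$. By Markov's inequality there is a positive integer $\rho\le C(1+\sigma/\ell)$ with
\[
\pi(|n-b|>\rho)=P(|N_t-b|>\rho)\le P(G^c)+1/24 .
\]
If $P(G^c)\le1/24$, Lemma \ref{tails} gives $\sigma\le C_1(1+\sigma/\ell)$. Now fix $\ell=\lceil2C_1\rceil$. Either $P(G^c)\le1/24$, and then $p\sigma\le\sigma\le2C_1$, or $P(G^c)>1/24$, and then $p\sigma\le C$ by (\ref{bad}).
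\end{proof}

\begin{proof}[Proof of (ii)]
\emph{The quantities $\theta_*$ and $p$.} By (\ref{conc}), $\theta_*\ge c/\sigma$. By Lemma \ref{paths}(i), $\pi(\emptyset,ke_1)\ge c^k\pi(\emptyset,0)$, so $\theta_*\le C$.

Take $\theta=c\theta_*$ with $c$ so small that $w=\pi e^{\theta W_i}$ is summable. Then $\pi(\Q e^{\theta W_i})=0$. We use $e^z-1\ge z+cz^2$ for $|z|\le C$, and then Lemma \ref{paths}(iii) with $\nabla_iW_i\ge c$. This gives
\begin{align*}
0&\ge\theta\sum_xw(x)\Q W_i(x)+c\theta^2\sum_{x\ne y}w(x)q(x,y)(W_i(y)-W_i(x))^2\\
&\ge(-\theta p_i+c\theta^2)\sum_xw(x).
\end{align*}
Thus $p\ge c\theta_*\ge c/\sigma$. Together with $p\sigma\le C$ this proves $p\asymp\theta_*\asymp1/\sigma$.

\emph{The rate $\alpha_0$.} We know that $\alpha_0\ge Gap(\Q)$. Fix a state $x$ and let $0<\alpha<\alpha_0$. Since $\delta_xP_t\le\pi/\pi(x)$, the mean $E_x|N_t|$ is bounded in $t$. Apply (\ref{laplace}) to $f=|n|$ with $\theta=2\theta_*\le C$. For some $\Gamma$ independent of $s$ and $t$,
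\[
\pi(|n|\ge s)\le P_x(|N_t|\ge s)+\|\delta_xP_t-\pi\|_{tv}\le\Gamma\big(e^{-2\theta_*s+C_2\theta_*^2t}+e^{-\alpha t}\big).
\]
Choose $t=s/(2C_2\theta_*)$. The first exponential becomes $e^{-3\theta_*s/2}$. By the definition of $\theta_*$, the second cannot also decay in $s$ at a rate larger than $\theta_*$. So $\alpha\le2C_2\theta_*^2$, and $\alpha_0\asymp Gap(\Q)$.

\emph{The distance to $\lambda_c$.} Let $\lambda<\lambda'<\lambda_c$, and mark by primes the objects belonging to $\lambda'$. Since $\lambda_c\le C$, all these networks admit a common constant $K'\le C$. We have $\Q'=\Q+(\lambda'-\lambda)\mathbf A$, and $W_i$ is $\pi'$-integrable. The identity $\pi'(\Q'W_i)=0$ reads
\[
p_i-p'_i=(\lambda'-\lambda)\,\pi'(\mathbf AW_i).
\]
Here $0\le\mathbf AW_i\le C$. The first node $j$ on a simple path from $0$ to $i$ has $r_{0j}\ge c$ and $\nabla_jW_i\ge c$. Hence $\mathbf AW_i\ge c$ on $\{D=\emptyset\}$, a set of $\pi'$-measure $\pi_0(\emptyset)\ge\beta$. It follows that $p_i-p'_i\asymp\lambda'-\lambda$ for each $i$, and so $p-p'\asymp\lambda'-\lambda$.

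By part (i) and Corollary \ref{critical}, $(p')^2\le C(\lambda_c-\lambda')$. Letting $\lambda'\uparrow\lambda_c$ gives $p\asymp\lambda_c-\lambda$.
\end{proof}

\section{Examples}
In these examples the service rates are constant and $\lambda<\lambda_c$. By Lemma \ref{paths}(i), $\pi(n_i=0,\,D\in\mathcal D)\asymp p_i$ for any family $\mathcal D$ containing $\emptyset$. Conservation of flow then identifies the order of $p$. Since $p\to0$ as $\lambda\uparrow\lambda_c$, it also identifies $\lambda_c$.

\begin{ex}
Take $m\ge2$ nodes in series, $r_{01}=r_{12}=\dots=r_{m0}=1$, with RS-RD blocking. Here $\pi$ is not of the form $\pi_0\otimes\nu$. If it were, $\nu$ would be invariant for the queue dynamics with each $D$ frozen, but for $D=\{2\}$ the first queue can only grow.

Let $a_i=\pi_0(i\notin D,\ i+1\notin D)$ for $0\le i\le m$. The flow from node $i$ equals the input, so
\[
\lambda a_0=\mu_i\big[a_i-\pi(n_i=0,\ i\notin D,\ i+1\notin D)\big].
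\]
Hence $\lambda_c=\min_{i\in M}\mu_ia_i/a_0$ and
\[
Gap(\Q)\asymp\alpha_0\asymp\min_{i\in M}(\mu_ia_i-\lambda a_0)^2 .
\]
\end{ex}

\begin{ex}
Let $R$ be arbitrary, and let broken nodes stop serving but still accept customers. Thus $r^D_{ij}=r_{ij}\one\{i\notin D\}$ for $i\ne j$. The throughputs $\mu_i\pi(n_i>0,\,i\notin D)$ form the solution of the traffic equation $\lambda_j=\lambda r_{0j}+\sum_{i\in M}\lambda_ir_{ij}$. Therefore
\[
Gap(\Q)\asymp\alpha_0\asymp\min_{i\in M}\big(\mu_i\pi_0(i\notin D)-\lambda_i\big)^2 .
\]
\end{ex}

\begin{ex}
Consider the ring of three nodes treated in \cite{IT,LS} for reliable servers. Here $r_{0i}=1/3$, and a served customer moves to the two neighbours with probabilities $u$ and $v$, where $u+v<1$. The routing is not reversible if $u\ne v$. Let all $\mu_i=\mu$, use RS-RD blocking, and let $\Q_0$ be invariant under rotation of the ring. With $a=\pi_0(1\notin D)$, equality of input and output reads
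\[
\lambda a=3\mu(1-u-v)\big[a-\pi(n_1=0,\ 1\notin D)\big].
\]
So $\lambda_c=3\mu(1-u-v)$ and $Gap(\Q)\asymp(3\mu(1-u-v)-\lambda)^2$.
\end{ex}

\begin{rem}
The constants can be traced through the proofs, but they deteriorate rapidly with $m$ and $K$. The results give the order of the gap rather than useful numerical values. We do not know whether the hazard criterion of \cite{LS} remains valid when the routing is non-reversible and the service rates are also non-monotone.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BC} J. Blanchet and X. Chen, Rates of convergence to stationarity for reflected Brownian motion, \emph{Math. Oper. Res.} 45 (2020).
\bibitem{BL} A. Budhiraja and X. Liu, Stability of constrained Markov-modulated diffusions, \emph{Math. Oper. Res.} 37 (2012).
\bibitem{DS} H. Daduna and R. Szekli, Correlation formulas for Markovian network processes in a random environment, arXiv:1503.00153.
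\bibitem{HS} J. Hermon and J. Salez, A version of Aldous' spectral-gap conjecture for the zero range process, \emph{Ann. Appl. Probab.} 29 (2019), 2217--2229.
\bibitem{IT} I. Ignatiouk-Robert and D. Tibi, Explicit Lyapunov functions and estimates of the essential spectral radius for Jackson networks, arXiv:1206.3066.
\bibitem{IM} I. Iscoe and D. McDonald, Asymptotics of exit times for Markov jump processes II: applications to Jackson networks, \emph{Ann. Probab.} 22 (1994).
\bibitem{KM} I. Kontoyiannis and S. P. Meyn, Geometric ergodicity and the spectral gap of non-reversible Markov chains, \emph{Probab. Theory Related Fields} 154 (2012).
\bibitem{LaS} G. F. Lawler and A. D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, \emph{Trans. Amer. Math. Soc.} 309 (1988), 557--580.
\bibitem{Le} M. Ledoux, From concentration to isoperimetry: semigroup proofs, \emph{Contemp. Math.} 545 (2011).
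\bibitem{LS} P. Lorek and R. Szekli, Computable bounds on the spectral gap for unreliable Jackson networks, \emph{Adv. Appl. Probab.} 47 (2015), 402--424; arXiv:1101.0332.
\bibitem{MX} Y.-H. Mao and L.-H. Xia, Spectral gap for open Jackson networks, \emph{Acta Math. Sin. (Engl. Ser.)} 31 (2015).
\bibitem{Mi} E. Milman, On the role of convexity in isoperimetry, spectral gap and concentration, \emph{Invent. Math.} 177 (2009), 1--43.
\bibitem{Mu} F. M\"unch, Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality, arXiv:2309.06493.
\bibitem{MS} F. M\"unch and J. Salez, Mixing time and expansion of non-negatively curved Markov chains, arXiv:2206.08294.
\bibitem{Ol} Y. Ollivier, Ricci curvature of Markov chains on metric spaces, \emph{J. Funct. Anal.} 256 (2009), 810--864.
\bibitem{SD} C. Sauer and H. Daduna, Availability formulas and performance measures for separable degradable networks, \emph{Economic Quality Control} 18 (2003).
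\end{thebibliography}
\end{document}
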